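\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A Bounded-Depth Lower Bound for Worst-Case BosonSampling
at Small Constant Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalai and Kindler proposed that BosonSampling with a constant level of noise
can be approximated by bounded-depth classical circuits. We show that for
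general interferometers it cannot. We construct interferometers with $n$ single
photons and $O(n)$ modes whose output, at every noise level below an absolute
constant, has variation distance $1-o(1)$ from every distribution sampled by a
constant-depth AND/OR/NOT circuit of quasipolynomial size. The bound is
unconditional, and the circuit may depend arbitrarily on the interferometer.
Our interferometers are specially designed and are not Haar random. The proof
rests on a coupling theorem that holds for all such circuits. We also show
that, for a complex Gaussian matrix and any fixed noise level in $(0,1)$, a
number computed by such a circuit has vanishing correlation with the noisy
squared permanent.
\end{abstract}

\section{Introduction}

\paragraph{BosonSampling.}
Let $A$ be an $n\times m$ complex matrix. Its rows are called photons and its
columns are called modes. A multiset $S$ of $n$ modes, with multiplicities
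$S_a$, selects an $n\times n$ matrix $A_S$ and has weight
\[
w_A(S)=\frac{|\per A_S|^2}{S_1!\cdots S_m!}.
\]
BosonSampling \cite{AA} asks for a multiset drawn with probability proportional
to its weight. When the rows are orthonormal, the weights sum to one and
describe $n$ single photons sent through an interferometer. The \emph{click
pattern} $y\in\{0,1\}^m$ records which modes are occupied, and we write $\nu_A$
for its law. A sampler for $S$ gives a sampler for $y$ with a bounded number of
extra layers, so we prove our lower bound for $y$.

To apply noise of level $\epsilon$, replace $A$ by
$A'=\sqrt{1-\epsilon}\,A+\sqrt{\epsilon/m}\,X$, where $X$ has independent
standard complex Gaussian entries, and average over $X$. One can normalize the
weights $w_{A'}$ before averaging or after it. Our results hold under both
conventions.

\paragraph{Noise and bounded depth.}
Kalai and Kindler \cite{KK} proved that constant noise makes the squared
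permanent of a Gaussian matrix close to a polynomial of bounded degree. From
this they proposed that noisy BosonSampling is within reach of bounded-depth
circuits. The assertion reappears in \cite[Theorem 1]{K16} and
\cite[Theorem 2]{K19}, as part of an argument against quantum computers. We ask
how far it can be carried.

A \emph{shallow sampler} is a sequence of circuits, with unbounded fan-in AND
and OR gates and with NOT gates, that map uniform random bits to $m$ output
bits, and whose depth $d$ and size $\Sigma$ satisfy
\begin{equation}\label{e:shallow}
d\log\log\Sigma=o\big(\sqrt{\log m}\big).
\end{equation}
Inputs and outputs count towards the size. This class contains constant-depth
circuits of quasipolynomial size, and polynomial-size circuits of depth
$o(\sqrt{\log m}/\log\log m)$. The circuit does not have to read $A$: it may be
designed for $A$ with unlimited precomputation. We write $\dist$ for Hamming
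distance.

\begin{theorem}\label{t:main}
There are a constant $c>0$ and, for all large even $n$, an $n\times m$ matrix
$A$ with orthonormal rows and $m=O(n)$, such that the output $Y$ of every
shallow sampler satisfies the following.

(i) There is a set $\cY\subseteq\{0,1\}^m$ with
\[
\nu_A(\cY)\ge1-e^{-cn}\qquad\text{and}\qquad\Pr[\dist(Y,\cY)\le cn]=o(1).
\]

(ii) For every $0\le\epsilon\le c/10$, the law of $Y$ has variation distance
$1-o(1)$ from the click distribution of BosonSampling on $A$ with noise of
level $\epsilon$.
\end{theorem}

Part (i) makes the lower bound independent of the details of the noise.

\begin{corollary}
For these matrices, the distance is also $1-o(1)$ under any noise, even
adversarial, that with probability $1-o(1)$ changes at most $cn$ bits of the
click pattern. This includes independent photon loss and dark counts at
sufficiently small constant rates.
\end{corollary}

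\paragraph{The noisy permanent.}
Theorem 1(iii) of \cite{KK} says that a constant-depth circuit approximates the
low-degree part of the noisy squared permanent, without naming a norm for the
error. The next result, which is much easier than Theorem~\ref{t:main}, shows
that the norm cannot be the relative $L^2$ norm of their part (ii).

\begin{theorem}\label{t:value}
Fix $d$ and $0<\epsilon<1$. Let $X,X'$ be independent $n\times n$ standard
complex Gaussian matrices, and let
$g(X)=\E_{X'}|\per(\sqrt{1-\epsilon}\,X+\sqrt\epsilon\,X')|^2$. Let $\phi$ be a
nonconstant real number, output in fixed-point binary by a depth-$d$ AND/OR/NOT
circuit of size at most $\exp(n^{1/(2d+8)})$. Each input bit may be any Boolean
function of one entry of $X$, or an independent random bit. Then
\[
\operatorname{corr}(\phi,g)=o(1),\qquad
\E(\phi-g)^2\ge\big((1-\epsilon)^2-o(1)\big)\|g\|_2^2 .
\]
\end{theorem}

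\paragraph{A property of all shallow samplers.}
For $0<\gamma<1$, call $h:\{0,1\}^m\to[0,1]^m$ \emph{$\gamma$-diffuse} if, for
every $y$,
\[
\frac1m\sum_{a=1}^m\ \max_{\dist(y,z)\le m^\gamma}|h_a(y)-h_a(z)|
\le m^{-\gamma}.
\]
Think of $h_a(y)$ as a prediction of $y_a$ assembled from many weak clues. Our
main tool says that, for a shallow sampler, $o(m)$ bits of information account
for all the success of such predictions.

\begin{theorem}\label{t:coupling}
Fix $0<\gamma<1$ and let $Y$ be the output of a shallow sampler. There is a
coupling of $Y$ with a copy $Y'$ of the same law such that

(i) the mutual information $I(Y;Y')$ is $o(m)$;

(ii) $\E|\psi(Y)-\psi(Y')|=o(m)$, uniformly over all $\psi$ that are
$1$-Lipschitz for Hamming distance;

(iii) $\E\langle Y-Y',h(Y)\rangle=o(m)$, uniformly over all $\gamma$-diffuse
$h$.
\end{theorem}

For Theorem~\ref{t:main} we build an interferometer in which the clicks in one
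group of modes reveal a direction in a space of dimension $\Theta(n)$. This
direction gives a diffuse prediction of the clicks in a second group, and
$o(m)$ bits cannot account for its success.

Section~\ref{s:back} reviews earlier work and the facts we use.
Section~\ref{s:coupling} proves Theorem~\ref{t:coupling} and turns it into a
criterion for hardness. Section~\ref{s:inter} proves Theorem~\ref{t:main} and
discusses its limits. The proof of Theorem~\ref{t:value} is in the appendix.

\section{Background}\label{s:back}

\subsection{Sampling in bounded depth}

Lower bounds for computing do not transfer to sampling. Bounded-depth circuits
cannot compute parity or majority, yet they can approximately sample a random
string together with its parity or its majority \cite{V12}. The closest earlier
lower bounds use one of two structures in the target distribution. Lovett and
Viola \cite{LV}, and Beck, Impagliazzo and Lovett \cite{BIL}, use the
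separation between the words of a good code. Viola \cite{V14,V20}, and
Byramji, Kane, Morris and Ostuni \cite{BKMO}, use extractors. We do not know how
to find either structure in noisy BosonSampling, and Theorem~\ref{t:coupling}
needs neither. For quantum distributions that are hard for circuits of
\emph{bounded} fan-in, see \cite{GKMOW}.

We borrow from \cite{V14,V20} the idea of applying a random restriction and
then fixing the inputs that affect many outputs. Holding a random set of
outputs fixed is a form of pinning \cite{Mon}. The contrast between functions
of low sensitivity and majority-like functions goes back to \cite{BKS}, and our
averaging over levels follows the pattern of regularity lemmas. One restriction
leaves only a small fraction of the random bits free. The new step is to follow
a whole sequence of restrictions, until almost all information about the seed
is lost.

Write the sampler as $F:\{0,1\}^R\to\{0,1\}^m$, and identify points of the cube
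with subsets of $[R]$. For $U\subseteq[R]$ and $x\in\{0,1\}^R$, let
$\Rel_a(U,x)\subseteq U$ be the set of variables on which the restricted
function $z\mapsto F_a(x\oplus z)$, $z\subseteq U$, depends.

We use H\aa stad's switching lemma in the following form (\cite{Ros};
\cite[Theorem 1.1]{HMS}, applied to the unfolded circuit). Put
$\lambda=\lceil C_0\log\Sigma\rceil^d$, where $C_0$ is a large absolute
constant. Let $U$ contain each variable independently with probability $q$, and
let $x$ be uniform and independent of $U$. Then for all $t\ge1$ the restricted
function has decision-tree depth at least $t$ with probability at most
$(q\lambda)^t$. A tree of depth $t$ has fewer than $2^t$ variables, so
\begin{equation}\label{e:rel}
\E|\Rel_a(U,x)|\le1\qquad\text{if }q\le1/(16\lambda).
\end{equation}

\subsection{Noisy BosonSampling}

For Haar-random interferometers with sufficiently many modes and constant
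Gaussian noise, Oh, Jiang and Fefferman \cite{OJF} turned the expansion of
\cite{KK} into a quasipolynomial-time sampler. Polynomial-time samplers are now
known for Haar-random interferometers at every constant loss rate
\cite{GJ,Lim}. In the other direction, Aaronson and Brod \cite{AB} proved
conditional hardness when a constant \emph{number} of photons is lost. We know
of no earlier unconditional lower bound for noisy BosonSampling against
unbounded fan-in samplers that have the interferometer built in.

The Cauchy--Binet formula for permanents gives
\begin{equation}\label{e:cb}
\sum_Sw_A(S)\prod_az_a^{S_a}=\per\big(A\diag(z)A^*\big).
\end{equation}
Let $\mu_a$ be the squared norm of column $a$. For orthonormal rows this is the
mean number of photons in mode $a$, and $0\le\mu_a\le1$. A fixed prediction has
an exponentially small chance of beating these means.

\begin{lemma}\label{l:iso}
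If $A$ has orthonormal rows, $u\in[0,1]^m$ and $0<\delta\le1$, then
\[
\nu_A\{y:\langle y-\mu,u\rangle\ge\delta m\}\le e^{-\delta^2m/8}.
\]
\end{lemma}

\begin{proof}
Let $t=\delta/4$ and $K=A\diag(u)A^*$. Then $0\preceq K\preceq I$ and
$\tr K=\langle\mu,u\rangle$. The permanents of the principal $j\times j$
submatrices of $K$ are among the diagonal entries of the positive semidefinite
matrix $\operatorname{Sym}^jK$. Hence, by \eqref{e:cb},
\[
\E\prod_a(1+tu_a)^{S_a}=\per(I+tK)\le\sum_{j\ge0}t^j\tr\operatorname{Sym}^jK
=\frac1{\det(I-tK)}\le e^{t\langle\mu,u\rangle+t^2m}.
\]
The product on the left is at least $e^{t\langle y,u\rangle-t^2m}$. Markov's
inequality gives the bound $e^{-t\delta m+2t^2m}$.
\end{proof}

\subsection{Spiked Gaussian matrices}\label{s:spike}

Let $Z$ be an $N\times q$ standard complex Gaussian matrix and let $x\in\C^N$
be deterministic. Suppose that $N/k\to\alpha$, $q/k\to\alpha'\in(0,\alpha)$ and
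$\|x\|^2/N\to\ell>1+\sqrt{\alpha'/\alpha}$. Then, in probability, the operator
norms satisfy
\begin{equation}\label{e:bbp}
\frac{\|Z\|}{\sqrt k}\to\sqrt\alpha+\sqrt{\alpha'},\qquad
\frac{\|[\,x\mid Z\,]\|^2}{k}\to\ell\alpha+\frac{\ell\alpha'}{\ell-1}.
\end{equation}
The first limit is classical. The second is due to Baik, Ben Arous and
P\'ech\'e \cite{BBP}, who take $x$ Gaussian with variance $\ell$. The
deterministic version follows because the law of the norm depends on $x$ only
through $\|x\|$, and increases with it. Both norms are $1$-Lipschitz in $Z$. By
Gaussian concentration, each differs from its median by more than $t$ with
probability at most $e^{-t^2}$.

\section{A coupling for shallow samplers}\label{s:coupling}

We run a random walk on seeds that resamples only variables with few dependent
outputs. The difficulty is that the choice of these variables itself depends on
the seed. We therefore build a hierarchy of walks, each of which preserves the
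choices made in many sample runs of the previous one.

Set
\[
p=\lambda^{-3},\quad L=\lambda^7,\quad M=\lambda^{14},\quad
J=\lceil\sqrt{\log m}\,\rceil,\quad s=m^{\gamma/2},\quad
b=\lceil m^{1-\gamma/4}\rceil .
\]
We have $\lambda\ge\log\Sigma\ge\log m$, and \eqref{e:shallow} gives
\begin{equation}\label{e:par}
\lambda^J=m^{o(1)},\qquad\log\lambda=o(J).
\end{equation}
A \emph{block} is a random subset of $[R]$ that contains each variable
independently with probability $p$.

\paragraph{Programs and cells.}
A \emph{probe} is a triple $(a,U,\sigma)$, where $a\in[m]$, $U\subseteq[R]$, and
$\sigma$ is a bijection of the cube. Its \emph{answer} at a seed $r$ is
$\Rel_a(U,\sigma(r))$. A \emph{program} is a list of probes
$(a_i,U_i,\sigma_i)$ in which each shift $\sigma_i(r)\oplus r$ is a function of
the answers to the earlier probes. Given a program and a block $B$, the set of
\emph{frozen} variables at $r$ is
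\[
Q(r)=B\cap\bigcup_i\Rel_{a_i}(U_i\cup B,\sigma_i(r)).
\]
The other variables of $B$ are \emph{free}.

\begin{lemma}\label{l:cell}
If $z\subseteq B\setminus Q(r)$, then $r\oplus z$ has the same answers and the
same frozen set as $r$.
\end{lemma}

\begin{proof}
Suppose the answers before probe $i$ agree. Then
$\sigma_i(r\oplus z)=\sigma_i(r)\oplus z$. Since $z$ avoids the relevant
variables,
$F_{a_i}(\sigma_i(r)\oplus z\oplus z')=F_{a_i}(\sigma_i(r)\oplus z')$ for all
$z'\subseteq U_i\cup B$. So the relevant sets for both $U_i$ and $U_i\cup B$
are unchanged. Use induction on $i$.
\end{proof}

Thus the subcubes $\{r\oplus z:z\subseteq B\setminus Q(r)\}$ partition the
cube. We call them \emph{cells}. On a cell, every $\sigma_i$ is a translation.
Let $\Pi_B$ be the orthogonal projection that averages a function over cells.

A \emph{step} is the map $\tau(r)=r\oplus\big(z\cap(B\setminus Q(r))\big)$,
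where $B$ is a block and $z$ is an independent uniform subset of $[R]$. By
Lemma~\ref{l:cell}, $\tau$ is an involution. Moreover $\E[f\circ\tau]=Pf$,
where $P=\E_B\Pi_B$. A \emph{run} is a sequence of bijections
$\sigma^0=\mathrm{id}$, $\sigma^t=\tau_t\circ\sigma^{t-1}$ ($1\le t\le L$),
made of independent steps with blocks $B_1,\dots,B_L$.

\paragraph{The hierarchy.}
Choose $b$ outputs independently and uniformly, and call them \emph{pins}. Let
$\cP_0$ list the probes $(a,\emptyset,\mathrm{id})$ for the pins $a$. Given
$\cP_j=((a_i,U_i,\sigma_i))_i$, draw $M$ independent runs for it. To form
$\cP_{j+1}$, start with $\cP_j$. For each run and for $t=1,\dots,L$ in turn,
append the two lists
\[
\big((a_i,U_i,\sigma_i\circ\sigma^{t-1})\big)_i,\qquad
\big((a_i,U_i\cup B_t,\sigma_i\circ\sigma^{t-1})\big)_i .
\]
The result is a program. Indeed, suppose the earlier answers determine
$\sigma^{t-1}(r)\oplus r$. The first list then executes $\cP_j$ at
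$\sigma^{t-1}(r)$. The second list uses the same shifts, and it determines the
frozen set of step $t$, and hence $\sigma^t(r)\oplus r$.

Let $P_j$ be the operator $P$ of $\cP_j$, for $0\le j\le J$. For each $B$, the
cells of $\cP_{j+1}$ refine those of $\cP_j$. Therefore
\begin{equation}\label{e:mono}
0\preceq P_0\preceq P_1\preceq\dots\preceq P_J\preceq I .
\end{equation}

Let $r$ be a uniform seed and $B$ a fresh block. All our maps $\sigma$ are
bijections, so $\sigma(r)$ is uniform and independent of the pins, the runs and
$B$. This has two consequences.

First, each set $U_i\cup B$ is a union of at most $J+1$ independent blocks, so
\eqref{e:rel} applies to it. For each of our programs,
\begin{equation}\label{e:frozen}
\E|Q(r)|\le b(2LM+1)^J=m^{1-\gamma/4+o(1)} .
\end{equation}

Second, call $(B,x)$ \emph{bad} if some variable lies in $\Rel_a(B,x)$ for more
than $s$ outputs $a$, none of which is a pin. A union bound over the variables
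gives
\begin{equation}\label{e:bad}
\Pr[(B,\sigma(r))\text{ is bad}]\le Re^{-sb/m}\le1/m .
\end{equation}

\paragraph{One level against the next.}
For functions from the cube to $\mathbb R^m$ use the inner product
$(f,f')=\frac1m\E_r\langle f(r),f'(r)\rangle$. Let $h$ be $\gamma$-diffuse and
put $H=h\circ F$. Both $F$ and $H$ have norm at most one.

\begin{lemma}\label{l:next}
For $j<J$ and $0\le t,t'<L$,
\[
\E\,\big|\big(P_j^tF,\,(I-P_{j+1})P_j^{t'}H\big)\big|
\le2M^{-1/2}+3m^{-\gamma/2}.
\]
\end{lemma}

\begin{proof}
Given $\cP_j$, the average of $F\circ\sigma^t$ over the $M$ runs has mean
$P_j^tF$ and expected squared error at most $1/M$. The same holds for $H$.
Since $\|I-P_{j+1}\|\le1$ always, it suffices to prove
\[
\E\,|(F\circ\sigma,(I-P_{j+1})(H\circ\sigma'))|\le3m^{-\gamma/2}
\]
when $\sigma$ and $\sigma'$ are the maps at times $t$ and $t'$ of any two of the
runs.

This inner product is the average, over $a$, $B$ and the cells of $\cP_{j+1}$,
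of the covariance of $F_a\circ\sigma$ and $H_a\circ\sigma'$ on the cell. The
program $\cP_{j+1}$ contains the probes $(a',\emptyset,\sigma)$ and
$(a',\emptyset,\sigma')$ for every pin $a'$. In particular, $\sigma$ and
$\sigma'$ are translations on the cell. There, $F_a\circ\sigma$ depends only on
the variables of $D_a=\Rel_a(B,\sigma(r))\setminus Q(r)$, and this set is
constant on the cell. Let $\tilde r$ be $r$ with the variables of $D_a$
resampled. Then $\tilde r$ is uniform on the cell and independent of
$F_a(\sigma(r))$, so the covariance equals
\[
\E\Big[F_a(\sigma(r))\,
\big(h_a(F(\sigma'(r)))-h_a(F(\sigma'(\tilde r)))\big)\Big].
\]

A free variable is relevant to no pin at $\sigma'(r)$. Unless $(B,\sigma'(r))$
is bad, it is therefore relevant to at most $s$ outputs there. If also
$|D_a|\le s$, the two arguments of $h_a$ are within distance $s^2=m^\gamma$. By
diffuseness this case contributes at most $m^{-\gamma}$ on average over $a$. By
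\eqref{e:rel} and \eqref{e:bad}, the other cases have probability at most
$1/s+1/m$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{t:coupling}}

Let $u_0=\lambda^{-6}$. Draw the hierarchy, a uniform level
$j\in\{0,\dots,J-1\}$, and a time $t$ with probability
$u_0(1+u_0)^{-t-1}$, conditioned on $\lambda^5\le t<L$. The conditioning event
has probability $1-o(1)$. Start from a uniform seed $r_0$, make $t$ fresh steps
of $P_j$, and put $Y=F(r_0)$, $Y'=F(r_t)$. Each $r_t$ is uniform, so this is a
coupling.

\paragraph{Diffuse predictions survive.}
For $u>0$ let
\[
K_j(u)=\big((1+u)I-P_j\big)^{-1}=\sum_{t\ge0}(1+u)^{-t-1}P_j^t .
\]
Since $P_j$ is self-adjoint, (iii) asks for
$\frac1J\sum_{j<J}\E(F,(I-u_0K_j(u_0))H)=o(1)$. Put
$\Delta_j=P_{j+1}-P_j\succeq0$. The identity
$x/(u_0+x)=\int_{u_0}^\infty x(u+x)^{-2}du$, applied to $I-P_j$, gives
\begin{equation}\label{e:split}
I-u_0K_j(u_0)=\int_{u_0}^\infty K_j(I-P_{j+1})K_j\,du
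+\int_{u_0}^\infty K_j\Delta_jK_j\,du .
\end{equation}

Expand the first integral in the operators $P_j^t(I-P_{j+1})P_j^{t'}$. The
coefficients are positive and sum to $1/u_0$. Those with $\max(t,t')\ge L$ sum
to at most $2(1+u_0)^{-L}/u_0$. By Lemma~\ref{l:next}, the first integral
contributes at most
\[
\lambda^6\big(2\lambda^{-7}+3m^{-\gamma/2}+2(1+\lambda^{-6})^{-\lambda^7}\big)
=o(1).
\]

For the second integral, the resolvent identity gives
\[
K_{j+1}-K_j=K_j\Delta_jK_j+K_j\Delta_jK_{j+1}\Delta_jK_j
\succeq K_j\Delta_jK_j\succeq0 .
\]
Summing over $j$ and using \eqref{e:mono}, we obtain
\[
0\preceq\sum_{j<J}\int_{u_0}^\infty K_j\Delta_jK_j\,du
\preceq\int_{u_0}^\infty\Big(\frac1u-\frac1{1+u}\Big)du\cdot I
=\log(1+\lambda^6)\,I .
\]
The average over $j$ therefore has norm $O(\log\lambda/J)$, which is $o(1)$ by
\eqref{e:par}. This proves (iii).

\paragraph{The seed is forgotten.}
Fix the hierarchy and $j$, and let $I_t=I(r_0;r_t)$, in bits. Let $B$ be the
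block of step $t+1$. Given $B$, the seed $r_{t+1}$ depends on the past only
through the cell of $r_t$. Reveal this cell in two stages.

First reveal $r_t$ outside $B$. By Shearer's inequality, this part has entropy
at least $(1-p)(R-I_t)$ given $r_0$ and $B$. Its entropy given $B$ alone is
$(1-p)R$, so it carries at most $(1-p)I_t$ bits about $r_0$. Then reveal the
cell. Its conditional probability is $2^{-|Q(r_t)|}$, so its conditional
entropy is $\E|Q|$. Hence $I_{t+1}\le(1-p)I_t+\E|Q|$, and for $t\ge\lambda^5$,
\[
I_t\le(1-p)^tR+\E|Q|/p\le1+\lambda^3\E|Q| .
\]
The hierarchy, $j$ and $t$ are independent of $r_0$, so $I(Y;Y')$ is at most
the average of this bound. Now \eqref{e:frozen} proves (i).

\paragraph{Lipschitz functions survive.}
Two consecutive seeds $r,r'$ are independent uniform points of one cell.
Whether $(B,r)$ is bad is constant on the cell. If it is not bad, each free
variable $l$ is relevant to some number $s_l\le s$ of outputs. By the
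Efron--Stein inequality, on such a cell
\[
\E\big(\psi(F(r))-\psi(F(r'))\big)^2\le\sum_ls_l^2\le s\sum_a|\Rel_a(B,r)| .
\]
By \eqref{e:rel} and \eqref{e:bad}, one step changes $\psi$ by at most
$\sqrt{sm}+1$ in expectation. Since $L(\sqrt{sm}+1)=o(m)$, this proves (ii).
\qed

\subsubsection*{A criterion for hardness}

\begin{proposition}\label{p:crit}
Fix $\beta,\gamma\in(0,1)$ and let $A$ have orthonormal rows. Suppose that a
$\gamma$-diffuse $h$ and a set $\cY_0\subseteq\{0,1\}^m$ satisfy
\begin{equation}\label{e:pred}
\langle y-\mu,h(z)\rangle\ge\beta m\qquad
\text{whenever }y\in\cY_0\text{ and }\dist(y,z)\le\beta m .
\end{equation}
Then for every shallow sampler there is $\cY\subseteq\cY_0$ with
\[
\nu_A(\cY_0\setminus\cY)\le e^{-\beta^2m/256},\qquad
\Pr[\dist(Y,\cY)\le\beta m/12]=o(1).
\]
\end{proposition}

\begin{proof}
Let $\cY$ consist of those $y\in\cY_0$ for which
\[
\Pr_Y[\langle y-\mu,h(Y)\rangle\ge\beta m/4]\le e^{-\beta^2m/256}.
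\]
By Lemma~\ref{l:iso}, the $\nu_A$-average of this probability is at most
$e^{-\beta^2m/128}$. Markov's inequality gives the first claim. For the second
we may assume $\cY\ne\emptyset$.

Put $\varrho=\beta m/12$ and $\chi(z)=\min\{1,(2-\dist(z,\cY)/\varrho)_+\}$.
For large $m$ the function $\chi h$ is $\gamma/2$-diffuse. Take the coupling of
Theorem~\ref{t:coupling} for $\gamma/2$, and let $y'$ be a point of $\cY$
nearest to $Y'$, chosen by a fixed rule.

Two events have probability $o(1)$. The first is that $\chi(Y)>0$ while
$\dist(Y',y')>3\varrho$. This follows from (ii) with $\psi=\dist(\cdot,\cY)$.
The second is that $\langle y'-\mu,h(Y)\rangle\ge\beta m/4$. If $Y$ and $Y'$
were independent, its probability would be at most $q=e^{-\beta^2m/256}$. By
the data-processing inequality, its probability under the coupling is at most
$(I(Y;Y')+1)/\log_2(1/q)$, which is $o(1)$ by (i).

If neither event occurs and $\chi(Y)>0$, then \eqref{e:pred} gives
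\[
\langle Y-Y',h(Y)\rangle\ge(\beta m-2\varrho)-(\beta m/4+3\varrho)=\beta m/3 .
\]
Part (iii), applied to $\chi h$, now forces $\E\chi(Y)=o(1)$.
\end{proof}

\section{A hard interferometer}\label{s:inter}

We first use the Hong--Ou--Mandel effect \cite{HOM} to put two photons in each
of a known set of modes. These photons are then scattered at random. With two
photons per dimension, the detected modes form a spiked matrix above the
threshold of Section~\ref{s:spike}. That detection can reveal phases which the
input did not have is an idea of Javanainen and Yoo \cite{JY}. Recovering them
by a singular vector is the spectral method of phase retrieval \cite{MM}.

\paragraph{The matrix.}
Let $n=2k$, let $C$ be a large integer constant, and put
$\theta=(2\sqrt C+2)^{-2}$. There are $m=(4C+2)k$ modes, in four groups:
\begin{itemize}
\item $k$ \emph{herald} modes $\cM_0=[k]$;
\item $3Ck$ \emph{training} modes $\cM_1$;
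\item $Ck$ \emph{test} modes $\cM_2$;
\item $k$ spare modes $\cM_3$.
\end{itemize}
Let $G$ be a $4Ck\times k$ standard complex Gaussian matrix with rows $g_a$,
$a\in\cM_1\cup\cM_2$. Write $G_1,G_2$ for its training and test parts. We say
\emph{with overwhelming probability} for probability $1-e^{-\Omega(k)}$. With
overwhelming probability $\theta\|G\|^2\le k$, and then
\[
V=\begin{pmatrix}\sqrt{\theta/k}\;G\\(I-\theta G^*G/k)^{1/2}\end{pmatrix}
\]
is an isometry from $\C^k$ into the modes $\cM_1\cup\cM_2\cup\cM_3$. The rows
of $A$ are the $2k$ orthonormal vectors $(e_i,\pm Ve_i)/\sqrt2$, whose first
component lies in the herald modes.

Since $(x+x')(x-x')=x^2-x'^2$, the two photons of pair $i$ either both reach
herald $i$ or both enter $V$. The set $T$ of empty heralds is thus a uniform
subset of $[k]$. Given $T$, the remaining $N=2|T|$ photons enter $V$ in a state
$\psi_T\in\operatorname{Sym}^N(\C^T)$ that does not depend on $G$.

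\paragraph{Constants.}
Put $\rho=10^{-6}$, $\Lambda=C^2$, and
\[
\alpha=\frac{3C\theta}{1+\theta},\quad\ell=\frac{2+\theta}{1+\theta},\quad
s_0=\sqrt\alpha+\sqrt{1/2},\quad s_1=\sqrt{\ell\alpha+\frac\ell{2(\ell-1)}} .
\]
As $C\to\infty$ we have $C\theta\to1/4$, $\alpha\to3/4$, $\ell\to2$,
$s_0\to1.5731\ldots$ and $s_1\to1.5811\ldots$. So we can fix $C$ such that
$\alpha>1/2$, $\ell>1+(2\alpha)^{-1/2}$, $\theta(\sqrt C+2)^2<1/4+\rho$, and
\begin{equation}\label{e:C}
\frac{s_1-s_0}{\sqrt{\ell\alpha}}>\frac1{200},\qquad
\frac\alpha3\Big(1+\frac{\ell-1}{200^2}\Big)-\frac6C>\frac14+3\rho .
\end{equation}
For a test mode, $\mu_a=\theta\|g_a\|^2/k$. Hence, with overwhelming
probability,
\begin{equation}\label{e:G2}
\|G_2\|^2\le(\sqrt C+2)^2k,\qquad
\|G_2\|^2\max_{a\in\cM_2}\mu_a\le(1/4+\rho)k .
\end{equation}

\paragraph{Typical outcomes.}
For a pattern $z$, let $T(z)$ be its set of empty heralds, and let $z^1,z^2$ be
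its sets of occupied training and test modes. Write $G[E,T]$ for the submatrix
with rows $E$ and columns $T$. Given $\eta,\kappa>0$, call $y$ \emph{good} for
$G$ if there is a unit vector $u\in\C^{T(y)}\subseteq\C^k$ such that:
\begin{enumerate}
\item[(a)] $\|G[y^1,T(y)]\,u\|\ge(s_1-\eta)\sqrt k$.
\item[(b)] If $E\subseteq\cM_1$ and $T'\subseteq[k]$ are obtained from $y^1$
and $T(y)$ by adding at most $\kappa k$ elements to each, then the two largest
singular values of $G[E,T']$ are at most $(s_1+\eta)\sqrt k$ and
$(s_0+\eta)\sqrt k$, respectively.
\item[(c)] $\sum_{a\in y^2}\min\{|g_au|^2,\Lambda\}\ge(1/4+3\rho)k$.
\end{enumerate}

\begin{lemma}\label{l:good}
For every $\eta>0$ there is $\kappa>0$ such that, with overwhelming probability
over $G$ and $y\sim\nu_A$, the pattern $y$ is good for $G$.
\end{lemma}

\begin{proof}
\emph{Reduction to independent photons.} Condition on $T$. Let $W$ be a unitary
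that acts on $\C^T$ and fixes its complement. Replacing $G$ by $GW$ preserves
the law of $G$, its norm, and the set of good patterns $y$ with $T(y)=T$. It
replaces $V$ by $VW$, followed by a unitary on the spare modes, which goodness
ignores. So the probability in question is unchanged if $\psi_T$ is replaced by
$W^{\otimes N}\psi_T$ with $W$ Haar random.

The representation $\operatorname{Sym}^N(\C^T)$ is irreducible. By Schur's
lemma the averaged state is therefore the same for every initial state, and we
may use $v^{\otimes N}$ with $v$ a uniform unit vector of $\C^T$. Put $x=Gv$.
Given $T$, $v$ and $G$, the photons are now independent, and each lands in
$a\in\cM_1\cup\cM_2$ with probability $\theta|x_a|^2/k$.

We use this rule whenever $\theta\|x\|^2\le k$, and otherwise let no photon
land. This only concerns the exponentially rare case in which $A$ is undefined.
Given $T$ and $v$, the clicks depend on $G$ only through the standard Gaussian
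vector $x$. Hence the restriction of $G$ to $v^\perp$ is still standard
Gaussian given $(T,v,x,y)$.

\emph{Counting clicks.} Write $\xi\approx\xi_0$ if, for each fixed $\delta>0$,
$|\xi-\xi_0|\le\delta$ with overwhelming probability. We have $N/k\approx1$.
Given $x$ and $N$, mode $a$ clicks with probability
$1-(1-\theta|x_a|^2/k)^N$. For bounded $f$, McDiarmid's inequality over the
photons and Hoeffding's inequality over the $x_a$ give, for $i=1,2$,
\[
\frac1{|\cM_i|}\sum_{a\in y^i}f(|x_a|^2)
\approx\int_0^\infty f(t)(1-e^{-\theta t})e^{-t}\,dt .
\]
By Cram\'er's theorem, for each fixed $t_0>0$,
\begin{equation}\label{e:tail}
\frac1k\sum_a(|x_a|^2-t_0)_+\approx4Ce^{-t_0}.
\end{equation}
So by truncation $f(t)=t$ is allowed too, and
\[
\frac{|y^1|}k\approx\alpha,\quad\frac{\|x_{y^1}\|^2}k\approx\ell\alpha,\quad
\frac{|y^2|}k\approx\frac\alpha3,\quad
\frac{\|x_{y^2}\|^2}k\approx\frac{\ell\alpha}3 .
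\]

\emph{Properties (a) and (b).} In an orthonormal basis of $\C^{T'}$ that starts
with $v$, the matrix $G[E,T']$ is $[\,x_E\mid Z\,]$, with $Z$ conditionally
standard Gaussian. Its second singular value is at most $\|Z\|$. Let $u$ be a
top right singular vector of $G[y^1,T]$. Then (a) follows from \eqref{e:bbp}
and concentration.

By the counts above and \eqref{e:tail}, a small enough $\kappa$ puts $|E|/k$,
$|T'|/k$ and $\|x_E\|^2/k$ as close as we wish to $\alpha$, $1/2$ and
$\ell\alpha$, for all pairs $(E,T')$ at once, with overwhelming probability. By
\eqref{e:bbp}, the conditional medians of $\|[\,x_E\mid Z\,]\|$ and $\|Z\|$ are
then at most $(s_1+\eta/2)\sqrt k$ and $(s_0+\eta/2)\sqrt k$. So each pair
violates (b) with probability at most $2e^{-\eta^2k/4}$. For small $\kappa$
there are at most $e^{\eta^2k/8}$ pairs, and (b) follows.

\emph{Property (c).} Write $u=\omega v+u'$ with $u'\perp v$. For $E=y^1$ and
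$T'=T$ we have $\|G[y^1,T]u\|\le|\omega|\,\|x_{y^1}\|+\|Z\|$. By \eqref{e:bbp}
and \eqref{e:C}, $|\omega|\ge1/200$ with overwhelming probability.

Condition on $(T,v,x,y)$ and $G_1$, which determine $u$. For test modes,
$g_au=\omega x_a+\sqrt{1-|\omega|^2}\,\xi_a$ with independent standard
Gaussians $\xi_a$. In particular $|g_au|^2\le|x_a|^2+|\xi_a|^2$. The sum in (c)
therefore has conditional mean at least
\[
|\omega|^2\|x_{y^2}\|^2+(1-|\omega|^2)|y^2|
-\sum_{a\in\cM_2}\E_{\xi_a}\big(|x_a|^2+|\xi_a|^2-\Lambda\big)_+ .
\]
The terms of the last sum are i.i.d.\ functions of the $x_a$, with exponential
tails and mean at most $\E(|x_a|^2+|\xi_a|^2)^2/\Lambda=6/C^2$. By Cram\'er's
theorem and \eqref{e:C}, the conditional mean exceeds $(1/4+3\rho)k$ by
$\Omega(k)$ with overwhelming probability. The summands in (c) are bounded and
conditionally independent, so Hoeffding's inequality completes the proof.
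\end{proof}

\paragraph{The predictor.}
Call a pattern $z$ \emph{bright} if $\|G[z^1,T(z)]\|\ge(s_1-\eta)\sqrt k$. For
each bright $z$ fix a top right singular vector $u_z\in\C^{T(z)}$, by a rule
that uses only $G_1$. We smooth these vectors by regularized minimization, a
standard source of stability \cite{BE}. For a probability distribution $\pi$ on
the bright patterns and any pattern $z$, put
\[
\Gamma_\pi=\E_{z'\sim\pi}\,u_{z'}u_{z'}^*,\qquad
\Psi_z(\pi)=\E_{z'\sim\pi}\dist(z,z')+\sqrt k\,\|\Gamma_\pi\|_F^2 .
\]
Let $\pi_z$ minimize $\Psi_z$, and let $\Gamma(z)=\Gamma_{\pi_z}$. (If no
pattern is bright, let $\Gamma(z)=I/k$.) This matrix is positive semidefinite,
has trace one, and does not depend on $G_2$. Define
\[
h_a(z)=\frac1\Lambda\min\{g_a\Gamma(z)g_a^*,\Lambda\}\quad(a\in\cM_2),\qquad
h_a(z)=0\quad(a\notin\cM_2).
\]

\begin{lemma}\label{l:diffuse}
With probability $1-o(1)$ over $G$, the function $h$ is $1/20$-diffuse.
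\end{lemma}

\begin{proof}
The function $\Psi_z$ is quadratic and is minimized over a convex set at
$\pi_z$. Hence
$\Psi_z(\pi)\ge\Psi_z(\pi_z)+\sqrt k\,\|\Gamma_\pi-\Gamma(z)\|_F^2$. Take
$\pi=\pi_{\tilde z}$, add the same inequality with $z$ and $\tilde z$
exchanged, and use $|\Psi_z-\Psi_{\tilde z}|\le\dist(z,\tilde z)$. This gives
\[
\|\Gamma(z)-\Gamma(\tilde z)\|_F^2\le\dist(z,\tilde z)/\sqrt k .
\]
So if $\dist(z,\tilde z)\le m^{1/20}$, the Hermitian matrix
$\Delta=\Gamma(z)-\Gamma(\tilde z)$ has trace zero and
$\|\Delta\|_F\le m^{-1/5}$.

Condition on $G_1$. For a test mode $a$ we can write
$g_a\Delta g_a^*=\sum_i\delta_i(\zeta_i-1)$, where the $\delta_i$ are the
eigenvalues of $\Delta$ and the $\zeta_i$ are independent exponentials of mean
one. Since $\E e^{t(\zeta_i-1)}\le e^{t^2}$ for $|t|\le1/2$,
\[
\Pr\big[|g_a\Delta g_a^*|>m^{-1/10}\big]\le3\exp(-m^{1/10}/2).
\]
Call $a$ \emph{exceptional} for $z$ if this happens for one of the at most
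$(m+1)^{m^{1/20}}$ choices of $\tilde z$. For fixed $z$, the test modes are
exceptional independently, each with probability at most $\exp(-m^{1/10}/3)$.
The probability that some $z$ has more than $m^{0.93}$ exceptional modes is
therefore at most $4^m\exp(-m^{1.03}/3)=o(1)$. Otherwise, the average in the
definition of diffuseness is at most $m^{-0.1}+m^{-0.07}\le m^{-1/20}$ for
every $z$.
\end{proof}

\begin{lemma}\label{l:pred}
If $\eta$ is a small enough constant, then for every $\kappa>0$ there is
$\beta>0$ such that, for large $k$ and every $G$ satisfying \eqref{e:G2},
inequality \eqref{e:pred} holds with $\cY_0$ the set of good patterns.
\end{lemma}

\begin{proof}
Let $y$ be good, with vector $u$. Let $z'$ be bright with
$\dist(y,z')\le\kappa k$. The matrix $G[y^1\cup z'^1,T(y)\cup T(z')]$ satisfies
(b), and it stretches both $u$ and $u_{z'}$ by at least $(s_1-\eta)\sqrt k$. If
$\varphi$ is the angle between either vector and its top right singular vector,
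then
\[
(s_1-\eta)^2\le(s_1+\eta)^2\cos^2\varphi+(s_0+\eta)^2\sin^2\varphi .
\]
So $\sin^2\varphi\le4s_1\eta/(s_1^2-s_0^2)$, and in trace norm
$\|u_{z'}u_{z'}^*-uu^*\|_1=O(\sqrt\eta)$.

Now let $\dist(y,z)\le\beta m$. By (a), $y$ is bright. Comparing $\pi_z$ with
the point mass at $y$ gives $\E_{\pi_z}\dist(z,z')\le\beta m+\sqrt k$, and so
$\E_{\pi_z}\dist(y,z')\le3\beta m$. By Markov's inequality,
\[
\|\Gamma(z)-uu^*\|_1\le O(\sqrt\eta)+\frac{6\beta m}{\kappa k}
\le\frac\rho{(\sqrt C+2)^2},
\]
if first $\eta$ and then $\beta$ are small enough.

For Hermitian $\Delta$ we have
$\sum_{a\in\cM_2}|g_a\Delta g_a^*|\le\|G_2\|^2\|\Delta\|_1$. Apply this to
$\Delta=\Gamma(z)-uu^*$ and to $\Delta=\Gamma(z)$. With (c) and \eqref{e:G2} it
gives
\[
\Lambda\langle y,h(z)\rangle\ge(1/4+2\rho)k,\qquad
\Lambda\langle\mu,h(z)\rangle\le(1/4+\rho)k .
\]
Thus $\langle y-\mu,h(z)\rangle\ge\rho k/\Lambda$, which is at least $\beta m$
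for small $\beta$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{t:main}}

\paragraph{Part (i).}
Choose $\eta$ by Lemma~\ref{l:pred}, then $\kappa$ by Lemma~\ref{l:good}, and
then $\beta$ by Lemma~\ref{l:pred}. With probability $1-o(1)$ over $G$, the
matrix $A$ is defined, \eqref{e:G2} holds, $h$ is $1/20$-diffuse, and (by
Markov's inequality) the good patterns have $\nu_A$-measure
$1-e^{-\Omega(k)}$. Fix such a $G$ and apply Proposition~\ref{p:crit}. Neither
$G$ nor any of the constants depends on the sampler.

\paragraph{Part (ii).}
Expand $\per A'_S$ by multilinearity in the rows. In each term, some set of
rows of $A$ is replaced by Gaussian rows. Terms with different sets are
orthogonal. So $\E w_{A'}$ is obtained by deleting a uniform set of $j$ rows,
where $j\sim\mathrm{Bin}(n,\epsilon)$, appending $j$ Gaussian rows of variance
$1/m$, and taking expected weights.

Deleting $j$ random rows has the same effect as deleting $j$ random photons
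from the outcome. To see this, replace $z_a$ by $t+z_a$ in \eqref{e:cb} and
compare the coefficients of $t^j$, using $AA^*=I$. Appending one Gaussian row
changes a weight function $w$, in expectation, into
\[
S\mapsto\sum_{a:S_a>0}\frac{S_a}m\,w(S-e_a).
\]
On multisets of size $i<n\le m$, this inserts one photon by a Markov kernel and
multiplies the total mass by $1+i/m\in[1,2]$. Therefore
\[
\E w_{A'}=\E_j[\vartheta_j\nu_j],\qquad1\le\vartheta_j\le2^j,
\]
where $\nu_j$ is the law of an ideal outcome in which $j$ photons have been
moved. Moving them changes at most $2j$ bits of the click pattern.

Let $\mathcal E$ be the set of outcomes whose pattern is more than $cn$ away
from $\cY$. For $\epsilon\le c/10$,
\[
\E w_{A'}(\mathcal E)\le e^{-cn}\,\E2^j+2^{-cn/2}\,\E4^j
=e^{-cn}(1+\epsilon)^n+2^{-cn/2}(1+3\epsilon)^n=e^{-\Omega(n)} .
\]
If we normalize after averaging, we divide by a number that is at least one. If
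we normalize before averaging, we divide by $\per(A'A'^*)$. By Marcus's
inequality \cite{Mar}, the permanent of a positive semidefinite matrix is at
least the product of its diagonal entries. With probability $1-o(1)$ all rows
of $A'$ have squared norm $1+o(1)$, and then $\per(A'A'^*)\ge e^{-o(n)}$.

Under both conventions, $\mathcal E$ has noisy probability $o(1)$. By part (i),
$Y$ is more than $cn$ away from $\cY$ with probability $1-o(1)$. \qed

\subsection{Discussion}

\paragraph{Haar-random interferometers.}
Theorem~\ref{t:main} does not cover them. The heralds are essential to our
proof, because with one photon per dimension the spike does not exceed the
threshold in \eqref{e:bbp}. For the Gaussian ensemble of \cite{KK} we rule out
shallow approximation of the \emph{values} (Theorem~\ref{t:value}), and we leave
shallow \emph{sampling} open.

\paragraph{The noise level and the size.}
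The constant $c$ is very small, and we have not tried to improve it. We do not
know whether Theorem~\ref{t:main}(ii) extends to every $\epsilon<1$. Condition
\eqref{e:shallow} comes from the two requirements in \eqref{e:par}: there must
be many more than $\log\lambda$ levels, and each level multiplies the length of
the program by a power of $\lambda$. Our argument does not reach size
$\exp(n^{\Omega(1)})$.

\paragraph{Polynomial time.}
Our results say nothing against polynomial-time simulation, and they do not
exhibit a quantum speed-up. The low-degree approximation of \cite{KK}, and its
evaluation in polynomial time, are unaffected.

\section{Conclusion}

A constant level of noise does not by itself reduce BosonSampling to
bounded-depth computation. Single photons in a fixed interferometer, with no
error correction and no feed-forward, can retain correlations that no shallow
sampler reproduces. These correlations are spread over many modes, which is why
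they survive the noise and also why Theorem~\ref{t:coupling} applies to them.
That theorem does not refer to bosons, and it may be useful for other noisy
systems.

\appendix
\section{Appendix: the noisy permanent of a Gaussian matrix}

The circuit sketched in \cite{KK} estimates a sum from a sample of its terms.
This controls the error relative to the sum of the absolute values of the
terms, which can be far larger than the sum. For example, the degree-two part
of $|\per X|^2/n!$ is $\frac1n\sum_{i,j}(|X_{ij}|^2-1)$. It has variance one,
while the absolute values of its terms add up to order $n$.

\paragraph{Proof of Theorem~\ref{t:value}.}
Divide $g$ by $n!$. By \cite[Section 3]{KK},
$g=\sum_{j=0}^n(1-\epsilon)^jf_j$, where $f_0=1$ and the $f_j$ are orthonormal
polynomials of degree $2j$, invariant under permutations of rows and of
columns. Hence $\operatorname{Var}g=((1-\epsilon)^2+o(1))\|g\|_2^2$, and the
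second claim follows from the first. Fix $j_0$ and let
$f=\sum_{j=1}^{j_0}(1-\epsilon)^jf_j$. Since
$\|g-1-f\|_2\le(1-\epsilon)^{j_0}\|g-1\|_2$, it suffices to prove
$\operatorname{corr}(\phi,f)=o(1)$ for each $j_0$.

For any threshold $t$, the indicator $\chi_t$ of $\phi>t$ has a circuit of
depth at most $d+3$ and polynomially larger size. For large $n$ its parameter
$\lambda$ is at most $\sqrt n$. Letting $q\to0$ in the switching lemma shows
that such a circuit has average sensitivity at most $\lambda$.

Let $I_e$ be the probability that $\chi_t$ changes when the entry $e$ of $X$ is
resampled. Generate each entry by drawing two candidates and a selector bit.
Once the candidates and the circuit's random bits are fixed, every input is a
constant or a literal of a selector. Thus $\sum_eI_e\le\sqrt n$.

Let $D_e$ be the identity minus the expectation over entry $e$. Write the
Hoeffding decomposition $f=\sum_{E\ne\emptyset}f_E$ over sets of entries, and
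put $\tilde f=\sum_Ef_E/|E|$. Then $f=\sum_eD_e\tilde f$ and
$\sum_e\|D_e\tilde f\|_2^2\le\|f\|_2^2$. By symmetry and Gaussian
hypercontractivity, $\|D_e\tilde f\|_4=O(1/n)$ and $\|f\|_4=O(1)$. Also
$\|D_e\chi_t\|_{4/3}\le I_e^{3/4}$. Two applications of H\"older's inequality
give
\[
|\E[\chi_tf]|\le\sum_e\|D_e\chi_t\|_{4/3}\|D_e\tilde f\|_4
\le O(1/n)\,(n^2)^{1/4}(\sqrt n)^{3/4}=O(n^{-1/8}).
\]

Rescale $\phi$ to have mean zero and variance one, which does not change its
family of level sets. Since $\E f=0$, we have
$\E[\phi f]=\int_{\mathbb R}\E[\chi_tf]\,dt$. By the inequalities of H\"older
and Chebyshev, the integrand is also $O(|t|^{-3/2})$. So the integral tends to
zero. \qed

\begin{thebibliography}{99}
\small
\bibitem{AA} S. Aaronson and A. Arkhipov, The computational complexity of
linear optics, \emph{Theory of Computing} 9 (2013).
\bibitem{AB} S. Aaronson and D. J. Brod, BosonSampling with lost photons,
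arXiv:1510.05245.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, Phase transition of the
largest eigenvalue for nonnull complex sample covariance matrices,
\emph{Ann. Probab.} 33 (2005).
\bibitem{BIL} C. Beck, R. Impagliazzo and S. Lovett, Large deviation bounds for
decision trees and sampling lower bounds for AC$^0$-circuits, FOCS 2012.
\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm, Noise sensitivity of
Boolean functions and applications to percolation, \emph{Publ. Math. IH\'ES} 90
(1999).
\bibitem{BE} O. Bousquet and A. Elisseeff, Stability and generalization,
\emph{J. Mach. Learn. Res.} 2 (2002).
\bibitem{BKMO} F. Byramji, D. M. Kane, J. Morris and A. Ostuni, Hard-to-sample
distributions from robust extractors, arXiv:2604.26179.
\bibitem{GJ} B. Go and H. Jeong, Polynomial-time classical simulation of
BosonSampling under any constant-fraction photon loss, arXiv:2610.27065.
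\bibitem{GKMOW} D. Grier, D. M. Kane, J. Morris, A. Ostuni and K. Wu, Quantum
advantage from sampling shallow circuits: beyond hardness of marginals,
arXiv:2510.07808.
\bibitem{HMS} P. Harsha, T. Molli and A. Shankar, Criticality of
AC$^0$-formulae, CCC 2023, arXiv:2212.08397.
\bibitem{HOM} C. K. Hong, Z. Y. Ou and L. Mandel, Measurement of subpicosecond
time intervals between two photons by interference, \emph{Phys. Rev. Lett.} 59
(1987).
\bibitem{JY} J. Javanainen and S. M. Yoo, Quantum phase of a Bose--Einstein
condensate with an arbitrary number of atoms, \emph{Phys. Rev. Lett.} 76 (1996).
\bibitem{K16} G. Kalai, The quantum computer puzzle (expanded version),
arXiv:1605.00992.
\bibitem{K19} G. Kalai, The argument against quantum computers,
arXiv:1908.02499.
\bibitem{KK} G. Kalai and G. Kindler, Gaussian noise sensitivity and
BosonSampling, arXiv:1409.3093.
\bibitem{Lim} Y. Lim, Boson sampling is fragile to loss, arXiv:2611.01434.
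\bibitem{LV} S. Lovett and E. Viola, Bounded-depth circuits cannot sample good
codes, \emph{Comput. Complexity} 21 (2012).
\bibitem{Mar} M. Marcus, The permanent analogue of the Hadamard determinant
theorem, \emph{Bull. Amer. Math. Soc.} 69 (1963).
\bibitem{MM} M. Mondelli and A. Montanari, Fundamental limits of weak recovery
with applications to phase retrieval, \emph{Found. Comput. Math.} 19 (2019).
\bibitem{Mon} A. Montanari, Estimating random variables from random sparse
observations, \emph{Eur. Trans. Telecommun.} 19 (2008).
\bibitem{OJF} C. Oh, L. Jiang and B. Fefferman, On classical simulation
algorithms for noisy Boson Sampling, arXiv:2301.11532.
\bibitem{Ros} B. Rossman, Criticality of regular formulas, CCC 2019.
\bibitem{V12} E. Viola, The complexity of distributions, \emph{SIAM J. Comput.}
41 (2012).
\bibitem{V14} E. Viola, Extractors for circuit sources, \emph{SIAM J. Comput.}
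43 (2014).
\bibitem{V20} E. Viola, Sampling lower bounds: Boolean average-case and
permutations, \emph{SIAM J. Comput.} 49 (2020).
\end{thebibliography}

\end{document}
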